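# Learning and Earning under Price Protection with Adversarial Demand: Phase Transitions and the Cost of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a price protection guarantee, a customer is refunded if the price falls within $M$ time steps of her purchase. Feng, Zhu and Jasin determined what this guarantee costs a seller who is learning a stationary demand curve. We determine its cost when demand may change arbitrarily over $T$ steps. With prices in $[0,1]$, the optimal regret is $\tilde\Theta(T^{2/3}+\sqrt{MT})$. With $K$ prices, it is $\tilde\Theta(T^{2/3}+\sqrt{(K+M)T})$. The costs of learning and of protection therefore add, whereas they multiply in the bound $\tilde O(M^{1/3}T^{2/3})$ given by bandits with movement costs. We also determine the trade-off between the stationary and adversarial problems: among $K$-price policies with worst-case regret $R$, the least stationary regret is $\tilde\Theta(\sqrt{KT}+MT/R)$. Finally, for several products, we show that the additive rate is attainable exactly when the menu of price vectors is totally ordered.

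## 1. Introduction

Many retailers promise to refund the difference if a product becomes cheaper soon after it is bought. This makes price experiments expensive, because one markdown can trigger refunds to every recent customer. Feng, Zhu and Jasin (2022) introduced a learning model for this problem. For $K$ prices and i.i.d. demand, they showed that the optimal regret is $\tilde\Theta(\sqrt{KT}+\min\{M,K^{1/3}T^{2/3}\})$. Their policies lower the price only a few times and permanently discard prices that perform badly.

Sellers often mark down because demand has changed. A discarded price can then become the best one, and the seller cannot find this out without paying refunds. We ask how much revenue the guarantee costs in such a market, and how much a seller loses by preparing for changes that never come.

### 1.1. Main Contributions

1. **Optimal regret for arbitrary demand.** We give a policy, SWEEP, with regret $O\big(\sqrt{T\max\{K,M,T^{1/3}\}}\log^{3/2}T\big)$ on every menu of $K$ prices and every demand sequence. A lower bound matches this up to logarithmic factors. In the posted-price model of Kleinberg and Leighton (2003), protection does not change the regret exponent until $M=T^{1/3}$. Beyond that point, observing purchases is as good as observing valuations, up to logarithmic factors.

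2. **The cost of robustness.** We find the least stationary regret compatible with a given worst-case guarantee. Its refund term is $MT/R$, which interpolates between the term $M$ of Feng et al. and our term $\sqrt{MT}$.

3. **Several products.** Our upper bound extends to every totally ordered menu of price vectors. Every other finite menu has optimal regret $\tilde\Theta(M^{1/3}T^{2/3})$.

| Prices | Stationary regret (Feng et al.) | Worst-case regret | Stationary regret, given worst-case regret $R$ |
|---|---|---|---|
| $K$ prices | $\sqrt{KT}+\min\{M,K^{1/3}T^{2/3}\}$ | $T^{2/3}+\sqrt{(K+M)T}$ | $\sqrt{KT}+MT/R$ |
| $[0,1]$ | not treated | $T^{2/3}+\sqrt{MT}$ | $T^{2/3}+MT/R$ |

*Table 1. Optimal rates up to logarithmic factors, for the hardest menu in the first row. The last two columns are proved here.*

### 1.2. Related Work

**Online Learning for Dynamic Pricing:** Kleinberg and Leighton (2003) established the rate $\tilde\Theta(T^{2/3})$ for arbitrary valuations without refunds. Our refund model is that of Feng et al. (2022), and Appendix A uses their way of counting refunded customers.

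**Patient Buyers and Movement Costs:** In the model of Feldman et al. (2016), buyers wait up to $M$ steps for the lowest price. Koren, Livni and Mansour (2017) obtain regret $\tilde O(M^{1/3}T^{2/3})$ there, using a bandit algorithm that moves slowly on a tree of prices. Running their algorithm in batches gives the same bound under price protection. However, a brief price increase tells the seller nothing about patient buyers, while under price protection it is a cheap and informative experiment. We exploit this difference.

**Switching Costs with Partial Feedback:** Dekel et al. (2014) proved that switching costs force regret $\tilde\Omega(T^{2/3})$ in adversarial bandits. The closest work to ours in technique is Cesa-Bianchi et al. (2026). They obtain $\tilde O(\sqrt T)$ regret with switching costs when every pair of actions has a member that reveals both losses. The principle that following an observed comparison pays for the variance of the estimates is theirs. Gan (2026) uses a related cancellation, together with random cyclic shifts.

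Our routine EARN is a one-comparison version of that principle. The new difficulty is that a seller has no free observations. Buying observations of all higher prices leads to the usual exploration cost $K^{1/3}T^{2/3}$, or $T^{3/4}$ on $[0,1]$. We avoid it by comparing only neighboring quantiles of the seller's own price distribution. Our policy in Section 5 follows the test-and-switch pattern of Bubeck and Slivkins (2012), with a test designed to need few markdowns.

## 2. Problem Formulation

### 2.1. Notations

We write $x^+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides powers of $\log T$. Lower bounds assume that $T$ exceeds a sufficiently large constant.

### 2.2. Model

**Model Primitives:** The horizon is $T\ge2$ and the protection period is $1\le M\le T$. The price set $P\subseteq[0,1]$ is either a menu of $K\ge2$ prices or the whole interval. Demand functions $D_1,\dots,D_T:P\to[0,1]$ are fixed in advance and unknown to the seller. At step $t$ she posts $p_t$, possibly at random, and observes only $D_t(p_t)$.

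On a finite menu, the functions $D_t$ are unrestricted. On $[0,1]$ they are nonincreasing. This includes a single buyer with valuation $v_t$, for whom $D_t(p)=\mathbf 1[v_t\ge p]$.

**Price Protection Guarantee:** The *gross revenue* of price $p$ is $r_t(p)=pD_t(p)$. The seller's net revenue is
$$
\mathrm{Rev}=\sum_{t=1}^T D_t(p_t)\min_{t\le s\le\min\{t+M,T\}}p_s .
$$

**Objective:** The *worst-case regret* of a policy is the supremum, over demand sequences, of
$$
\sup_{p\in P}\sum_{t=1}^T r_t(p)-\mathbb E[\mathrm{Rev}].
$$
Let $R^*$ be its infimum over policies. Upper bounds on worst-case regret also cover random demand, by conditioning on its realization.

The *stationary regret* is the supremum of $T\sup_p\lambda(p)-\mathbb E[\mathrm{Rev}]$ over i.i.d. demand functions, where $\lambda(p)=\mathbb E\,r_1(p)$. This is the objective of Feng et al.

The next lemma shows that brief price increases are cheap.

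**Lemma 1.** *For any base prices $\beta_t\le p_t$, the total refund is at most*
$$
\sum_t(p_t-\beta_t)+M\sum_{t<T}(\beta_t-\beta_{t+1})^+ .
$$

*Proof.* The refund for step $t$ is at most $p_t-\min_{t\le s\le t+M}\beta_s$, with indices truncated at $T$. This is at most $p_t-\beta_t+\sum_{s=t}^{t+M-1}(\beta_s-\beta_{s+1})^+$. Sum over $t$. ∎

### 2.3. Why Policies for Stationary Demand Fail

**Proposition 1.** *Suppose $\{1/2,1\}\subseteq P$ and $\sqrt{MT}\le R\le T/34$. Every policy with worst-case regret at most $R$ has stationary regret at least $MT/(1088R)$.*

*Proof Sketch.* A surge of demand at low prices is invisible at high prices. To catch it, the seller must try a low price every $O(R)$ steps, at a cost of $\Omega(M)$ each time. See Appendix A. ∎

For example, the policy LEAP of Feng et al. has stationary regret $O(M\log\log T)$ on $\{1/2,1\}$ when $\sqrt T\le M<T^{2/3}$. Its worst-case regret in this range is therefore $\Omega(T/\log\log T)$.

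## 3. Adversarial Demand with Two Prices

### 3.1. Lower Bound

**Theorem 1.** *Suppose $\{1/2,1\}\subseteq P$.*

*(a) If $M\ge13$, then $R^*\ge c\sqrt{MT}$. This holds with one buyer per step, even if each valuation is revealed after its step.*

*(b) If $P$ is finite, then $R^*\ge cT^{2/3}/\log T$.*

*Proof Sketch.* For (a), demand favors a random one of the two prices in each block of $\Theta(M)$ steps. The advantage is too small to repay the refunds from chasing it. Part (b) is a reduction from bandits with switching costs. See Appendix B. ∎

### 3.2. One Routine for Learning and One for Earning

Fix prices $a<b$ and a time interval $I$ whose length $\ell\ge2$ is a power of two. Define
$$
\delta=\frac1\ell\sum_{t\in I}\big(r_t(a)-r_t(b)\big),\qquad
\mu=\frac12\sum_{t\in I}\big(r_t(a)+r_t(b)\big).
$$

**Routine LEARN.** Given a power of two $W$, set $m=\min\{W,\ell/2\}$, $h=\ell/m$, and $\alpha=h/(2h-2)\in(1/2,1]$.

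- With probability $1-\alpha$, post $b$ throughout and return $Z=0$.
- Otherwise, cut $I$ into $m$ slots of length $h$. Independently in each slot, post $b$ at one uniformly random step and $a$ at the others. Let $x_i$ be the average gross revenue at $a$ in slot $i$, minus the gross revenue at $b$ in that slot. Return $Z=(\alpha m)^{-1}\sum_i x_i$.

**Lemma 2.** *LEARN has expected gross revenue $\mu$, and*
$$
\mathbb EZ=\delta,\qquad |Z|\le2,\qquad \mathbb EZ^2\le2\delta^2+2/m .
$$
*Its prices exceed a constant base price in $\{a,b\}$ by at most $W(b-a)$ in total.*

More experiments cannot remove the term $\delta^2$, because the seller sometimes stays at $b$ and never sees $a$. The second routine earns this term back.

**Routine EARN.** Cut $I$ into pairs of consecutive steps and choose one pair uniformly.

- Before that pair, post one of $a,b$, chosen by a single fair coin.
- In that pair, post $a$ and $b$ in random order. Let $x\in[-1,1]$ be the gross revenue at $a$ minus that at $b$.
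- For the rest of $I$, hold $a$ with probability $(1+x)/2$, and hold $b$ otherwise.

**Lemma 3.** *EARN lowers the price at most twice and has expected gross revenue at least $\mu+\ell\delta^2/4-1/2$.*

Both lemmas are proved in Appendix C. They hold for every demand sequence.

## 4. General Learning and Earning with Adversarial Demand

Call a menu *standard* if $\{1/2,1\}\subseteq P\subseteq[1/2,1]$ and $K\le T$. Put
$$
\Phi=\sqrt{T\max\{K,M,T^{1/3}\}} .
$$

### 4.1. Lower Bound

**Theorem 2.** *On a standard menu, every policy has stationary regret at least $c\sqrt{KT}$, and*
$$
R^*\ge c\big(\sqrt{(K+M)T}+T^{2/3}/\log T\big).
$$
*On $[0,1]$, every policy has stationary regret at least $cT^{2/3}$, and $R^*\ge c(T^{2/3}+\sqrt{MT})$.*

The proof, in Appendix B, combines Theorem 1 with classical lower bounds.

### 4.2. The Algorithm SWEEP

SWEEP keeps exponential weights on prices and updates them once per epoch. During an epoch it passes upward through the quantiles of these weights, comparing neighbors as it goes.

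Let $\Lambda=\log_2T$. Let $W$ be the least power of two with $W\ge\max\{K,M,T^{1/3}\}$. If $T<4W\Lambda^3$, post any fixed price. Otherwise, let $\tau=2^J$ be the least power of two with $\tau\ge\sqrt{WT/\Lambda^3}$, and set $\eta=1/(16J^2\tau)$. Then $2K\le\tau\le T$.

**Algorithm 1 (SWEEP).** Start with uniform weights $w_1$. In each complete epoch $e$ of $\tau$ steps, do the following, using independent random draws.

1. Give each price an integer number $N_p\ge(\tau-K)w_e(p)$ of *tickets*, with $\sum_pN_p=\tau$. Sort the tickets by price.
2. Draw a level $j$ uniformly from $\{0,\dots,J-1\}$ and set $\ell=\tau/2^j$. Cut the tickets into consecutive groups $A_0,\dots,A_{2^j-1}$ of size $\ell$. Cut the epoch into consecutive intervals $I_0,\dots,I_{2^j-1}$ of length $\ell$.
3. Draw a uniform cyclic shift $s$ and assign $A_u$ to $I_{(u+s)\bmod 2^j}$. Draw a uniform ticket from each half of $A_u$, with prices $a_u\le b_u$.
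4. Toss one fair coin to choose LEARN or EARN for the whole epoch. Run that routine with $(a_u,b_u)$ on each assigned interval. If $a_u=b_u$, just post this price. Let $Z_u$ be the output of LEARN, or zero if it was not run.
5. Give score $J\tau Z_u$ to each ticket in the lower half of $A_u$, and $-J\tau Z_u$ to each ticket in its upper half. Let $g_e(p)$ be the average score of the tickets of $p$. Set $w_{e+1}(p)\propto w_e(p)e^{\eta g_e(p)}$.

In any leftover steps, post the highest price.

**Theorem 3.** *On every menu of $K$ prices, SWEEP has worst-case regret at most $58\,\Phi\,(\log_2T)^{3/2}$.*

*Proof Sketch.* Each $Z_u$ estimates a Haar coefficient of revenue, viewed as a function of the ticket. Hence $g_e$ estimates the revenue of every price without bias, up to a common constant. Its second moment consists of a sum of terms $\delta^2$, which EARN repays, and a small sampling error. The ranges $[a_u,b_u]$ do not overlap, so all experiments in an epoch together cause only $O(M+W)$ refunds, whatever the level. See Appendix D. ∎

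### 4.3. Phase Transitions and Discussions

On $[0,1]$ we use the grid $\{1/K,\dots,1\}$ with $K=\lceil T^{1/3}\rceil$. Rounding a price down to the grid loses at most $1/K$ per step, because demand is nonincreasing. A price below $1/K$ earns at most $1/K$. The grid therefore adds at most $T^{2/3}$ to the regret.

**Corollary 1.** *On $[0,1]$,*
$$
c\big(T^{2/3}+\sqrt{MT}\big)\le R^*\le C\big(T^{2/3}+\sqrt{MT}\big)\log^{3/2}T .
$$
*On every standard menu, $R^*=\tilde\Theta\big(T^{2/3}+\sqrt{(K+M)T}\big)$.*

There are two phases. Up to $M=\max\{K,T^{1/3}\}$, lengthening the guarantee does not change the rate. Afterward, regret grows as $\sqrt{MT}$. The ceiling on regret found by Feng et al. for stationary demand disappears. At $M=T^{1/3}$ on $[0,1]$, the movement-cost approach gives $\tilde O(T^{7/9})$, while the optimal rate is $\tilde\Theta(T^{2/3})$.

## 5. The Cost of Robustness

We now match Proposition 1. The policy runs an algorithm for stationary demand and interrupts it about $T/R$ times to audit all prices.

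The stationary algorithm, ELIM, is phased elimination in ascending price order, as in Feng et al. In phase $k=0,1,\dots$, it posts each surviving price $4^k$ times. It then discards prices whose average gross revenue in that phase is more than $2\gamma_k$ below the best, where $\gamma_k=2^{-k}\sqrt{2\log T}$.

**Algorithm 2 (AUDIT).** Given $R\in[\Phi,T]$, set $H=\lceil R\rceil$, $n=\lfloor T/H\rfloor$, and $L=C_1\log T$ for a large absolute constant $C_1$. Set $U_0\equiv0$. In each epoch $e=1,\dots,n$ of $H$ steps:

1. Give price $p$ an audit window of length
$$
\ell_e(p)=\left\lceil\frac{n}{3L+1-U_{e-1}(p)}\right\rceil .
$$
2. Place the windows consecutively in ascending price order. Start at a uniformly random step of the epoch and wrap around cyclically. Post $p$ in its window, and run ELIM on all other steps.
3. Let $X_e(p)$ be the average gross revenue in the window of $p$, and $Y_e$ the average over the whole epoch. Set $U_e(p)=U_{e-1}(p)+X_e(p)-Y_e$.
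4. If some $U_e(p)>3L$, stop and run SWEEP for the remaining horizon.

If the policy never stops, it runs ELIM in the leftover steps. The windows fit in an epoch because $\ell_e(p)\le n$ and $Kn\le\sqrt{KT}\le H$.

**Theorem 4.** *On every menu and for every $R\in[\Phi,T]$, AUDIT has worst-case regret $O(R\log^{3/2}T)$ and stationary regret $O\big((\sqrt{KT}+MT/R)\log T\big)$.*

*Proof Sketch.* The quantity $HU_e(p)$ is an unbiased estimate of gross regret against $p$, which gives the worst-case bound. Under stationary demand, the windows of bad prices shrink fast enough to be cheap, but stay long enough to prevent false alarms. See Appendix E. ∎

Let $S^*(R)$ be the least stationary regret among policies with worst-case regret at most $R$.

**Corollary 2.** *For $C\Phi\log^{3/2}T\le R\le T/34$,*
$$
S^*(R)=
\begin{cases}
\tilde\Theta(\sqrt{KT}+MT/R)&\text{on a standard menu},\\
\tilde\Theta(T^{2/3}+MT/R)&\text{on }[0,1],\text{ with }K=\lceil T^{1/3}\rceil\text{ in }\Phi .
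\end{cases}
$$

*Proof.* Proposition 1 and Theorem 2 give the lower bounds. For the upper bounds, apply Theorem 4 with parameter $R/(C\log^{3/2}T)$, using the grid on $[0,1]$. ∎

For two prices, this reveals a further transition. Suppose the seller insists on the optimal worst-case rate. Up to logarithmic factors, her best stationary regret is $\sqrt T$ for $M\le T^{1/6}$. It is $MT^{1/3}$ for $T^{1/6}\le M\le T^{1/3}$, and $\sqrt{MT}$ for larger $M$ in the range of Corollary 2. Without the worst-case requirement, Feng et al. keep the rate $\sqrt T$ up to $M=\sqrt T$.

## 6. Several Products

Let $P\subset(0,1]^d$ be a fixed finite menu of price vectors. Demand is $D_t(p)\in[0,1]^d$, gross revenue is $\langle p,D_t(p)\rangle$, and each product is protected separately. Call $P$ a *chain* if any two of its vectors are comparable coordinatewise.

**Theorem 5.** *If $P$ is a chain, then $R^*\le58\,d\,\Phi\,(\log_2T)^{3/2}$. Otherwise, for $T\ge T_0(P)$ and all $1\le M\le T$,*
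$$
c_P\,M^{1/3}T^{2/3}/\log T\le R^*\le C_P\,M^{1/3}T^{2/3}.
$$

*Proof Sketch.* SWEEP needs only an order in which raising prices is free. Between incomparable vectors, a move in either direction lowers some price, so even a brief comparison costs $\Omega(M)$. See Appendix F. ∎

## 7. Conclusion

For one product, the costs of learning arbitrary demand and of price protection are additive. Guarding against a change in demand still has a cost when no change occurs, and Corollary 2 determines it. Our results assume that demand is fixed in advance and that customers respond to the posted price. The exact logarithmic factors remain open, as does the case of customers who anticipate refunds.

## References

Auer, P., N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1).

Bubeck, S., A. Slivkins (2012). The best of both worlds: Stochastic and adversarial bandits. *COLT*.

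Cesa-Bianchi, N., T. Cesari, R. Colomboni, E. Esposito, F. Fusco, T. Koren (2026). The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851.

Dekel, O., J. Ding, T. Koren, Y. Peres (2014). Bandits with switching costs: $T^{2/3}$ regret. *STOC*.

Feldman, M., T. Koren, R. Livni, Y. Mansour, A. Zohar (2016). Online pricing with strategic and patient buyers. *NIPS*.

Feng, Q., R. Zhu, S. Jasin (2022). Phase transitions in learning and earning under price protection guarantee. arXiv:2211.01798. Journal version: *Operations Research*, doi:10.1287/opre.2022.0629.

Gan, C. (2026). Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.

Kleinberg, R., T. Leighton (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.

Koren, T., R. Livni, Y. Mansour (2017). Bandits with movement costs and adaptive pricing. *COLT*. arXiv:1702.07444.

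# Supplementary Proofs

Besides standard probability inequalities, we use three published results.

- **(F1)** For $2\le K\le T$, every $K$-armed bandit algorithm has regret at least $c\sqrt{KT}$ against the best mean on some i.i.d. Bernoulli instance. Exp3 has regret $O(\sqrt{KT\log K})$ on every sequence of rewards in $[0,1]$ (Auer et al. 2002).
- **(F2)** For every two-armed bandit algorithm, some fixed sequence of rewards in $[0,1]$ makes its expected regret plus its expected number of switches at least $cT^{2/3}/\log T$ (Dekel et al. 2014).
- **(F3)** Without refunds, every posted-price policy on $[0,1]$ has regret at least $cT^{2/3}$ for i.i.d. valuations from some distribution, which may depend on $T$ (Kleinberg and Leighton 2003).

In Appendices A and B, a price is *low* if it is at most $1/2$, and *high* otherwise.

## A. Proof of Proposition 1

Put $\varepsilon=R/T$ and $B=\lceil16R\rceil\le17R$. Cut the horizon into windows of length $B$. In instance 0, demand is always $1/2$ at low prices and $1/4+\varepsilon$ at high prices. Instance $i$ is the same, except that demand at low prices is $1$ during window $i$.

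The two instances give identical feedback until a low price is posted in window $i$. This event therefore has the same probability $\theta_i$ in both. In instance $i$, price $1/2$ earns $(T+B)/4$, while the policy earns at most $(1/4+\varepsilon)T+\theta_iB/4$ in expectation. Thus $R\ge(1-\theta_i)B/4-R$, which gives $\theta_i\ge1/2$.

In instance 0, measure losses against the optimal revenue $1/4+\varepsilon$ per step. Every loss is nonnegative. A low step loses at least $\varepsilon$. A high step followed by a low one within $M$ steps loses at least $1/8$.

Suppose a low price is posted in an even-numbered window $i$. There are two cases.

- At least half of window $i-1$ is low. These steps lose at least $\varepsilon B/2\ge8R^2/T\ge8M$.
- At least $B/2\ge M$ steps of window $i-1$ are high. Consider the maximal high runs between the start of that window and the low step in window $i$. In a run of length $l$, the last $\min\{l,M\}$ steps are refunded. So at least $M$ steps are refunded, and the loss is at least $M/8$.

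There are $\lfloor T/(2B)\rfloor\ge T/(68R)$ disjoint pairs of windows. Each has expected loss at least $M/16$. ∎

## B. Proofs of Theorems 1 and 2

**Theorem 1(a).** Put $k=\lfloor\min\{M,T/1152\}/13\rfloor\ge1$, $B=13k\le M$, and $n=\lfloor T/B\rfloor\ge1152$. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$, and set $\sigma_{n+1}=0$.

In block $i$, of length $B$, the first $k$ valuations equal $1$ if $\sigma_i=1$ and $1/2$ otherwise. The other $12k$ alternate between $1$ and $1/2$. Valuations after step $nB$ are zero. Those steps can only add refunds, so we ignore them.

Let $y_t=\mathbf 1[v_t=1]-1/2$. Its sum over block $i$ is $k\sigma_i/2$, and its sum over any subinterval of a block is at most $k$. A low step nets at most $1/2$. A high step nets at most $1/2+y_t$, and this bound falls by $\mathbf 1[v_t=1]/2$ if a low price follows within $M$ steps.

Consider a maximal high run $Q$. It consists of consecutive full blocks and at most two partial blocks. Shifting the indices of the full blocks by one changes the sum of their signs by at most $2$. Hence
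$$
\sum_{t\in Q}y_t\le3k+\frac k2\sum_{i:\ \text{block }i\subseteq Q}\sigma_{i+1}.
$$
Suppose a low price follows $Q$. If $|Q|<B$, the run contains no full block and each of its steps nets at most $1/2$. If $|Q|\ge B$, its last $B$ steps contain at least $6k$ valuations equal to $1$, whose refunds cancel the term $3k$.

At most one run is not followed by a low price. Letting $z_i$ indicate that block $i$ is entirely high, we obtain
$$
\mathrm{Rev}\le\frac{nB}2+3k+\frac k2\sum_{i=1}^n z_i\sigma_{i+1}.
$$
The last sum has mean zero, even if past valuations are revealed. The better of the prices $1/2$ and $1$ earns $nB/2+(k/2)(\sum_i\sigma_i)^+$. Khintchine's inequality gives $\mathbb E(\sum_i\sigma_i)^+\ge\sqrt{n/8}$. So some choice of signs gives regret at least
$$
k\big(\sqrt{n/32}-3\big)\ge k\sqrt{n/128}\ge c\sqrt{MT}. \qquad ∎
$$

**Theorem 1(b).** Given rewards $x_t$ for two arms named $1/2$ and $1$, choose demand so that $r_t(p)=1/4+x_t(p)/16$ at these prices. Other prices have zero demand. Define the *label* as the most recently posted of the two prices, initially $1/2$. A bandit algorithm can simulate the seller by playing her label.

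Suppose the label falls at step $t$. Then step $t-1$ either posted $1$ and is refunded at least $1/8$, or posted another price and earned at least $1/4$ less than its label. With $N$ label changes there are at least $(N-1)/2$ falls, so
$$
\mathrm{Rev}\le\frac T4+\frac1{16}\Big(\sum_tx_t(\text{label}_t)-N+1\Big).
$$
Now apply (F2). ∎

**Theorem 2.** On a standard menu, the demand $D_t(p)=x_t(p)/(2p)$ embeds any bandit instance with its rewards halved. Refunds only increase regret, so (F1) and (F3) give the stationary bounds. These also bound $R^*$ from below. Combine them with Theorem 1, noting that $\sqrt{MT}=O(\sqrt T)$ when $M<13$. ∎

## C. Proofs of Lemmas 2 and 3

**Lemma 2.** Each step posts $a$ with probability $\alpha(1-1/h)=1/2$, so the expected gross revenue is $\mu$.

In the second branch, the variables $x_i\in[-1,1]$ are independent. The mean of $x_i$ is the average of $r_t(a)-r_t(b)$ over slot $i$. Their average thus has mean $\delta$ and variance at most $1/m$. It follows that $\mathbb EZ=\delta$, $|Z|\le1/\alpha\le2$, and $\mathbb EZ^2\le(\delta^2+1/m)/\alpha$.

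Take base price $b$ in the first branch and $a$ in the second. The total excess is at most $m(b-a)$. ∎

**Lemma 3.** The path has at most four constant pieces with values in $\{a,b\}$, so it falls at most twice.

Let $n=\ell/2$, and let $\delta_i$ be the average of $r_t(a)-r_t(b)$ over pair $i$. Condition on the chosen pair $k$. Up to and including that pair, each step posts either price with probability $1/2$. Since $\mathbb E[x\mid k]=\delta_k$, each later step posts $a$ with probability $(1+\delta_k)/2$. The expected gross revenue therefore exceeds $\mu$ by
$$
\frac1n\sum_{k<i}\delta_k\delta_i
=\frac{(n\delta)^2-\sum_i\delta_i^2}{2n}
\ge\frac{\ell\delta^2}4-\frac12 . \qquad ∎
$$

## D. Proof of Theorem 3

If $T<4W\Lambda^3$, the regret is at most $T\le2\Lambda^{3/2}\sqrt{WT}$, which suffices. This case also covers horizons shorter than $K$ or $M$. Assume from now on that $T\ge4W\Lambda^3$.

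In Steps 1–4, fix an epoch, condition on the past, and omit the index $e$. Let $G(p)$ be the sum of $r_t(p)$ over the epoch, and set
$$
\bar G=\sum_p\frac{N_p}{\tau}G(p).
$$
Let $\delta_u,\mu_u$ be the quantities of Section 3.2 for $(a_u,b_u)$ on its assigned interval. Define
$$
V=\mathbb E\Big[\ell\sum_u\delta_u^2\Big].
$$
Since $a_0\le b_0\le a_1\le b_1\le\cdots$, the number $\nu$ of groups with $a_u<b_u$ is at most $\min\{2^j,K\}$. For the same reason, $\sum_u(b_u-a_u)\le1$.

**Step 1. The mean of the scores.** For a ticket $i$ with price $p$, put $f(i)=G(p)/\tau$. For a group $A$ at any level, let $\psi_A$ equal $1$ on its lower half, $-1$ on its upper half, and $0$ elsewhere. Let $\Delta_A$ be the mean of $f$ on the lower half minus its mean on the upper half.

The functions $\psi_A$ and the constant function form an orthogonal basis, the Haar basis. Thus
$$
f=\frac{\bar G}{\tau}+\frac12\sum_A\Delta_A\psi_A .
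$$
Given $j$, the interval assigned to $A_u$ is uniform and independent of $(a_u,b_u)$. Hence $\mathbb E[\delta_u\mid j]=\Delta_{A_u}$. LEARN is run at a given level with probability $1/(2J)$. By Lemma 2, the ticket scores $F$ satisfy
$$
\mathbb EF=\frac{J\tau}{2J}\sum_A\Delta_A\psi_A=\tau f-\bar G .
$$
Every price has a ticket, and $\bar G\ge(1-K/\tau)\langle w,G\rangle\ge\langle w,G\rangle-K$. Therefore
$$
\mathbb E\,g(p)=G(p)-\bar G,\qquad \mathbb E\langle w,g\rangle\le K. \tag{1}
$$

**Step 2. The second moment.** We have $|g|\le2J\tau$, so $\eta|g|\le1$. Since $\tau\ge2K$, we also have $w(p)\le2N_p/\tau$. Jensen's inequality gives
$$
\langle w,g^2\rangle\le\frac2\tau\sum_iF(i)^2=2J^2\tau\,\ell\sum_uZ_u^2 .
$$
Moreover, $\nu\ell/m\le\nu(\ell/W+2)\le\tau/W+2K$. LEARN is chosen with probability $1/2$, so Lemma 2 yields
$$
\eta\,\mathbb E\langle w,g^2\rangle
\le2\eta J^2\tau\Big(V+\frac\tau W+2K\Big)
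=\frac V8+\frac{\tau}{8W}+\frac K4 . \tag{2}
$$

**Step 3. Gross revenue.** The uniform shift gives $\mathbb E\sum_u\mu_u=\bar G$. EARN is chosen with probability $1/2$, so Lemmas 2 and 3 give
$$
\mathbb E[\text{gross revenue of the epoch}]\ge\bar G+\frac V8-\frac K4 . \tag{3}
$$

**Step 4. Refunds.** Use the base price of Lemma 2 during LEARN, and the posted price otherwise. Within intervals, the base falls by at most $2\sum_u(b_u-a_u)\le2$ in total. Between intervals it can fall only at the cyclic wrap-around and at the start of the epoch, by at most $1$ each time. The total excess over the base is at most $W$. The epoch thus contributes at most $4M+W$ to the bound in Lemma 1.

**Step 5. Complete the proof.** The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$
\log\frac{w_{e+1}(p)}{w_e(p)}\ge\eta g_e(p)-\eta\langle w_e,g_e\rangle-\eta^2\langle w_e,g_e^2\rangle .
$$
Summing over epochs,
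$$
\sum_eg_e(p)\le\frac{\log K}{\eta}+\sum_e\big(\langle w_e,g_e\rangle+\eta\langle w_e,g_e^2\rangle\big).
$$
Apply this to the best fixed price, which is deterministic. Take expectations and insert (1)–(3). The terms $V/8$ cancel. The leftover steps add at most $\tau$ and contain no fall of the base price. Hence the regret is at most
$$
(16J^2\log K+1)\tau+\frac T\tau\Big(4M+W+\frac{3K}2\Big)+\frac T{8W}.
$$
We have $J,\log K\le\Lambda$, $K,M\le W$, and $T\le W^3$. The three terms are therefore at most $34$, $6.5$ and $1/8$ times $\Lambda^{3/2}\sqrt{WT}$. Finally, $\sqrt{WT}\le\sqrt2\,\Phi$ and $41\sqrt2<58$. ∎

## E. Proof of Theorem 4

**Refunds.** ELIM lowers its price at most $\log T$ times. The audit steps of an epoch form at most two ascending stretches, which add at most four price drops. A switch to SWEEP adds at most $M$ in refunds to earlier customers. By Lemma 1, customers served before any switch receive at most
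$$
M(4n+\log T+1)=O\big((MT/R)\log T\big). \tag{4}
$$

**Arbitrary demand.** Let $p^*$ be the best fixed price. The random starting point makes the conditional mean of $HX_e(p^*)$ equal to the gross revenue of $p^*$ in epoch $e$.

Let $\kappa\le n$ be the last audited epoch. It is a stopping time, and $U_\kappa(p^*)\le3L+1$. By optional stopping, the expected gross regret through epoch $\kappa$ is
$$
H\,\mathbb E\,U_\kappa(p^*)\le H(3L+1).
$$
Afterward, either fewer than $H$ steps remain or Theorem 3 applies conditionally on the past. Adding (4) and using $MT/R\le R$ proves the worst-case bound.

**Stationary demand.** Put $\lambda^*=\max_p\lambda(p)$ and $\Delta_p=\lambda^*-\lambda(p)$. Call $\Delta_{p_t}$ the *gap* of step $t$. The regret is the expected total gap plus the expected refund. Define
$$
Q_e(p)=\sum_{s\le e}\big(X_s(p)-\lambda(p)\big),\qquad V_e(p)=\sum_{s\le e}\frac1{\ell_s(p)} .
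$$
With probability $1-O(1/T)$, all of the following hold.

- (i) The steps of ELIM have total gap at most $C\sqrt{KT\log T}$.
- (ii) For every $t$, $\big|\sum_{s\le t}(r_s(p_s)-\lambda(p_s))\big|\le\sqrt{T\log T}$.
- (iii) For every $p$ and every audited epoch $e$, $|Q_e(p)|\le L+V_e(p)/8$.

For (i), Hoeffding's inequality makes every phase average accurate within $\gamma_k$, except with probability $2/T^2$. Then the best price survives, and every price used in phase $k$ has $\Delta_p\le8\gamma_k$. A price last used in phase $k$ is used $t_p\le4^{k+1}$ times, so $t_p\Delta_p\le C\sqrt{t_p\log T}$. Sum over $p$ by Cauchy–Schwarz.

Statement (ii) is the maximal Azuma–Hoeffding inequality. For (iii), Hoeffding's lemma shows that $\exp(\pm Q_e(p)-V_e(p)/8)$ are supermartingales. Ville's inequality bounds the failure probability by $2Ke^{-L}$.

Assume (i)–(iii). We prove by induction that
$$
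U_e(p)\le3L-\tfrac67\,e\Delta_p\qquad\text{for all }p. \tag{5}
$$
This holds for $e=0$. Suppose it holds before epoch $e$. Then no switch has occurred, and the audit steps through epoch $e$ have total gap at most
$$
\sum_p\sum_{s=0}^{e-1}\Delta_p\Big(1+\frac{n}{1+6s\Delta_p/7}\Big)\le CKn\log T\le C\sqrt{KT}\log T. \tag{6}
$$
Set $B_s=\sum_{i\le s}(\lambda^*-Y_i)$. By (i), (ii), (6) and $H\ge\sqrt{KT}$, we have $|B_s|\le C\log T$ for $s\le e$. This constant does not depend on $C_1$, so we may choose $C_1$ to ensure $|B_s|\le L$.

Fix $p$ and omit it from the notation. We have $U_s=Q_s+B_s-s\Delta$. The choice of window lengths and (iii) give
$$
V_e\le\max_{s<e}\,(3L+1-U_s)\le5L+1+e\Delta+V_e/8 .
$$
Hence $V_e/8\le(5L+1+e\Delta)/7$, and
$$
U_e\le2L+V_e/8-e\Delta\le3L-\tfrac67e\Delta .
$$
This proves (5). So the policy never switches, and (i), (4) and (6) give the stationary bound. The failure event contributes $O(1)$. ∎

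## F. Proof of Theorem 5

**Upper bounds.** For a chain, sort the tickets along the chain and divide gross revenues by $d$. Appendix D applies, with Step 4 used for each product.

For any menu, run Exp3 on batches of length $B=\lceil M^{2/3}T^{1/3}\rceil$. By (F1) and Lemma 1, its regret is $O_P(\sqrt{BT}+MT/B+B)=O_P(M^{1/3}T^{2/3})$.

**Lower bound.** We use the random walk of Dekel et al. (2014) with independent noise added, as Cesa-Bianchi et al. (2026) also do. Constants here may depend on $P$. The instance is random, so it suffices to consider deterministic policies.

*Step 1. Refunds.* Let $a,b\in P$ be incomparable, and put $\beta=\min\{\|a\|_1,\|b\|_1\}$. Use $n=\lfloor T/M\rfloor$ blocks of length $M$. In block $i$, the demand for every product at $x\in\{a,b\}$ is $\beta y_i(x)/\|x\|_1$, where $|y_i(x)-1/2|\le\kappa\le1/4$. The gross revenue of $x$ is then $\beta y_i(x)$. All other demand is zero.

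Define the label as the most recently posted of $a,b$, initially $a$. Suppose it changes at a step $t>M$. Each of the preceding $M$ steps either posted neither vector, or posted one and was followed by the other within $M$ steps. By incomparability, each such step nets at least $c_0$ less than the gross revenue of its label. Here $c_0\in(0,\beta/4]$ depends only on $P$. Set $\kappa=c_0/(8\beta)$.

Let $A$ count the blocks that contain a label change, and let $X_i$ be the label just before block $i$. The losses above total at least $c_0M(A-1)/2$, because each step is counted for at most two blocks. Changing the label within a block gains at most $2\kappa\beta M=c_0M/4$ in gross revenue. Therefore
$$
\mathrm{Rev}\le\beta M\sum_iy_i(X_i)-\frac{c_0M}4A+\frac{c_0M}2. \tag{7}
$$

*Step 2. The instance.* Put $w=\lfloor\log_2n\rfloor+2$, $\sigma=\kappa/(8w)$, and $\varepsilon=\sigma n^{-1/3}$. Let $\rho(i)$ be $i$ with its lowest nonzero binary digit cleared. Draw $\chi$ uniformly from $\{a,b\}$, and draw independent $N(0,\sigma^2)$ variables $\xi_i,\zeta_i(a),\zeta_i(b)$. Set $\Gamma_0=0$ and $\Gamma_i=\Gamma_{\rho(i)}+\xi_i$. Let $y_i(x)$ be
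$$
\tfrac12+\Gamma_i+\zeta_i(x)+\varepsilon\mathbf 1[x=\chi],
$$
clipped to $[1/2-\kappa,1/2+\kappa]$.

The Gaussian part has variance at most $w\sigma^2=\kappa^2/(64w)$, and $\varepsilon\le\kappa/2$. A Gaussian tail bound makes each expected clipping error at most $1/n$. Since $\zeta_i$ is independent of $(X_i,\chi)$,
$$
\mathbb E\sum_i\big(y_i(\chi)-y_i(X_i)\big)\ge\varepsilon\sum_i\Pr(X_i\ne\chi)-2. \tag{8}
$$

*Step 3. Information.* At the start of block $i$, reveal $Y_i=\Gamma_i+\varepsilon\mathbf 1[X_i=\chi]$ and $\zeta_i(X_i)$, and set $Y_0=0$. At the first label change in the block, to a vector $x$, also reveal
$$
\zeta_i(x)+\varepsilon\big(\mathbf 1[x=\chi]-\mathbf 1[X_i=\chi]\big).
$$
These observations determine all the seller's feedback. Given $\chi$ and the earlier observations, each is Gaussian with variance $\sigma^2$. Its means under the two values of $\chi$ differ by at most $2\varepsilon$.

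The means can differ only for the $A$ extra observations, and for those $Y_i$ with $\rho(i)=0$ or $X_i\ne X_{\rho(i)}$. At most $w-1$ indices have $\rho(i)=0$. If $X_i\ne X_{\rho(i)}$, some block $k\in[\rho(i),i)$ contains a label change. Each $k$ lies in at most $w-1$ such intervals, one for each possible length. So at most $w(A+1)$ observations depend on $\chi$, and the chain rule gives
$$
\mathrm{KL}(\Pr\nolimits_a\,\|\,\Pr\nolimits_b)\le2n^{-2/3}w\,(\mathbb E_aA+1).
$$

*Step 4. Complete the proof.* If $\mathbb E_aA+1\le n^{2/3}/(4w)$, Pinsker's inequality gives $\Pr(X_i\ne\chi)\ge1/4$ for every $i$. Otherwise, $\mathbb EA\ge n^{2/3}/(8w)-1/2$. In either case, (7) and (8) show that the expected regret against $\chi$ is at least
$$
cMn^{2/3}/w-CM .
$$
For $n$ at least a constant $n_0(P)$, this is at least $c_PM^{1/3}T^{2/3}/\log T$. If $n<n_0$, apply the same bound with protection period $\lfloor T/n_0\rfloor\le M$. Lengthening the protection period can only increase a policy's regret, so the regret is then $\Omega_P(T)$. ∎
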